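# The Price of Universal Fairness in Symmetric Graph Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph filter is universally fair if the scores it diffuses satisfy statistical parity between two groups of nodes for every non-negative prior. We ask how many edges must be added to an unweighted undirected graph to obtain this property. The answer depends sharply on how the adjacency matrix is normalized. For bounded-degree graphs with $n$ nodes and typical group sizes, a parity tolerance $\varepsilon\ge n^{-1/13}$ costs $\Omega(n/\sqrt\varepsilon)$ edges under column-wise normalization, but only $\Theta(n\log\log(1/\varepsilon))$ under symmetric normalization. When the group sizes are coprime, exact parity is impossible under the first normalization. Under the second it is attainable, the least possible maximum degree is $(1+o(1))\ln^2 n$, and the least number of edges is typically $n(\log\log n)^{1+o(1)}$. Each repaired graph serves all personalized pagerank and heat kernel filters at once.

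## 1. Introduction

Graph filters turn prior node values into posterior scores by propagating them along edges. A social network may, for example, place priors on the known members of a community and recommend that community to users with large posteriors. If some users form a protected group, statistical parity requires their average score to equal that of everyone else.

Parity can be pursued one query at a time, as Krasanakis and Papadopoulos (2023) do by editing priors. It can also be built into the graph, so that it holds for all priors. This *universal fairness* was introduced by Tsioutsiouliklis et al. (2021) for column-normalized pagerank. Krasanakis and Papadopoulos work mainly with symmetric normalization of unweighted undirected graphs. They remark that universally fair modifications might exist there too, and argue that such modifications are drastic.

In this work we ask: **how sparse can a universally fair repair of an unweighted undirected graph be?** Without edge weights to tune, this is an arithmetic question. Under column-wise normalization, a node splits its score evenly among its neighbors, so an accurate ratio between groups needs a large degree. Under symmetric normalization, a neighbor of degree $d$ receives a share proportional to $1/\sqrt d$. Neighbors of well-chosen degrees can then act as successive digits of the desired ratio. The difficulty is that those neighbors must be fair too, and must all come from the given nodes.

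We make three contributions:

a) We find the order of the number of edges needed for approximate universal fairness under symmetric normalization. Per node, it is doubly exponentially smaller than under column-wise normalization.

b) We show that exact universal fairness is attainable under symmetric normalization, and find the least maximum degree asymptotically.

c) We determine the number of edges needed for exact fairness up to a factor $O(\log\log\log n)$.

## 2. Background and Related Work

Subsection 2.1 specifies the filters we study, Subsection 2.2 reviews their fairness, and Subsection 2.3 collects facts about unit fractions. Table 1 lists recurring symbols.

| Notation | Interpretation |
|---|---|
| $S,\ T$ | Protected group and its complement |
| $s,\ t,\ n$ | Sizes of $S$, of $T$, and of the node set |
| $\phi,\ N$ | The fraction $s/n$ and its reduced denominator |
| $d_v,\ e_v$ | Degree and indicator vector of node $v$ |
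| $c$ | The graph signal $\mathbf 1_S-\phi\mathbf 1$ |
| $H,\ \Delta$ | Input graph and a bound on its degrees |

*Table 1: Notation.*

### 2.1 Graph filters

Filters act on simple undirected graphs without isolated nodes. For adjacency matrix $A$ and degree matrix $D$, the column-wise normalization is $\hat A=AD^{-1}$ and the symmetric one is $\hat A=D^{-1/2}AD^{-1/2}$. We call a filter $F(\hat A)=\sum_{k\ge0}f_k\hat A^k$ *admissible* if its coefficients are non-negative and summable, and

$$\sum_{k\ge1}f_k\lambda^{k-1}>0\qquad\text{for all }\lambda\in[-1,1].$$

Personalized pagerank, with $f_k=(1-a)a^k$ and $0<a<1$, is admissible. So are heat kernels, with $f_k=e^{-\kappa}\kappa^k/k!$ and $\kappa>0$.

### 2.2 Fairness of posteriors

Let non-negative scores $r\ne\mathbf 0$ have averages $\bar r_S,\bar r_T$ on the two groups. Following Krasanakis and Papadopoulos (2023), we measure parity by

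$$\operatorname{prule}(r)=\frac{\min\{\bar r_S,\bar r_T\}}{\max\{\bar r_S,\bar r_T\}}.$$

The closest earlier result is that of Tsioutsiouliklis et al. (2021): pagerank is fair for all personalizations exactly when every node sends the prescribed fraction of its score to the protected group. They enforce this by changing transition probabilities, as fair random walks also do (Rahman et al., 2019). Other methods improve the fairness of a given pagerank vector by recommending links (Tsioutsiouliklis et al., 2022), rewiring edges (Liu et al., 2026), or constrained optimization (Kariotakis and Konar, 2026). We know of no earlier existence theorem or sparsity bound for universal fairness under symmetric normalization of unweighted graphs.

### 2.3 Sums of unit fractions

The greedy expansion of a number in $(0,1)$ repeatedly subtracts the largest unit fraction that fits. Its denominators satisfy $z_1\ge2$ and $z_{i+1}-1\ge z_i(z_i-1)$, hence $z_{i+1}>z_1\cdots z_i$. This gives a standard fact.

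> **(G)** For a large integer $\Theta$, the greedy remainder falls below $1/\Theta$ after $O(\log\log\Theta)$ terms. The denominators used are at most $\Theta$, and their product is at most $\Theta^2$.

Exact expansions are harder. Erdős (1950) conjectured that $O(\log\log b)$ terms suffice for proper fractions with denominator $b$, and Vose (1985) proved that $O(\sqrt{\log b})$ do. We also recall reports of recent progress through random subset products and descent on numerators, for which we cannot give a reference. Lemma 9 follows that strategy, and we claim no priority for it. We prove it in full because we need to control the least common multiple of the denominators.

## 3. Limits of Universal Fairness

This section reduces universal fairness to a condition on neighborhoods (Subsection 3.1) and derives lower bounds (Subsection 3.2). All proofs are in Appendix A.

### 3.1 From filters to neighborhoods

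An invertible filter cannot yield parity for all priors. As in earlier work, we therefore assess the part of the posteriors that has traversed at least one edge.

**Definition 1.** *For $0\le\varepsilon<1$, a graph is $\varepsilon$-fair for an admissible filter $F$ if*
$$\operatorname{prule}\big(F(\hat A)q-f_0q\big)\ge1-\varepsilon$$
*for all non-negative priors $q\neq\mathbf 0$. It is exactly fair if it is $0$-fair.*

The next lemma is a quantitative version of the criterion of Tsioutsiouliklis et al.

**Lemma 2.** *(a) If $\operatorname{prule}(\hat Ae_v)\ge1-\varepsilon$ for every node $v$, the graph is $\varepsilon$-fair for all admissible filters.*

*(b) If the graph is $\varepsilon$-fair for an admissible $F$, then $\|\hat A^Tc\|\le C_F\,\varepsilon\|\mathbf 1\|$, where $C_F$ depends only on $F$. The norm is Euclidean for symmetric normalization, and is given by $\|x\|^2=\sum_vd_vx[v]^2$ for column-wise normalization.*

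From now on we fix an admissible filter, an integer $\Delta\ge1$, and $\alpha\in(0,1/2)$. Implied constants may depend on these. An *input* is an $n$-node graph $H$ with degrees between $1$ and $\Delta$, together with groups of sizes $s,t\ge\alpha n$. A *repair* is a simple graph on the same nodes that contains $H$.

### 3.2 Lower bounds

Under column-wise normalization, neighborhoods must approximate $\phi$ by ordinary fractions.

**Theorem 3.** *Under column-wise normalization, every degree of an exactly fair graph is divisible by $N$. In particular, no such graph exists if $\gcd(s,t)=1$.*

*Moreover, let $0<\eta<1$ and $\varepsilon\ge n^{-1/13}$. For all but $2\eta n+o(n)$ values of $s$, every $\varepsilon$-fair graph has $\Omega(\eta^2n/\sqrt\varepsilon)$ edges.*

Symmetric normalization offers far more ratios. Still, once a node has one neighbor of small degree, each further neighbor can multiply the number of correct digits only by a constant.

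**Theorem 4.** *Let $\varepsilon'=\max\{\varepsilon,1/n\}\to0$. Under symmetric normalization, for all but $o(n)$ values of $s$, every $\varepsilon$-fair repair of every input has $\Omega(n\log\log(1/\varepsilon'))$ edges.*

## 4. Universally Fair Repairs

We now use symmetric normalization throughout. Subsection 4.1 develops a tool for realizing prescribed neighborhoods, and the remaining subsections apply it. Every construction satisfies Lemma 2(a), so it works for all admissible filters at once.

### 4.1 Levels and profiles

We give each node a positive integer *level* $m$ and arrange for its degree to be $Bm^2$, with $B$ common to all nodes. A node's *type* is its group together with its level. Its *profile* is the vector counting its neighbors of each type. For any real vector $x$ indexed by types, define its size and weight by

$$\operatorname{sz}(x)=\sum_\tau x[\tau],\qquad w(x)=\Big(\sum_m\frac{x[S,m]}m,\ \sum_m\frac{x[T,m]}m\Big).$$

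We call $x$ *balanced* if $w(x)$ is a real multiple of $(s,t)$. The two group sums of $\hat Ae_v$ are proportional to the weight of the profile of $v$. Balanced profiles therefore give exact fairness.

The *block* $\mathbf b_{S,m}$ has entry $m$ at type $(S,m)$ and zeros elsewhere, so it has size $m$ and weight $(1,0)$. We define $\mathbf b_{T,m}$ likewise. An additive group $\Gamma$ of integer vectors has *rounding error* $\rho$ if, for every $y$ in its real span, some $\gamma\in\Gamma$ satisfies $|y[\tau]-\gamma[\tau]|\le\rho[\tau]$ for all types $\tau$.

**Lemma 5.** *Give each node $v$ of a finite set a type and a positive integer $k_v$, and let $X[\tau]$ be the sum of $k_v$ over nodes of type $\tau$. Let $g$ be an integer vector of size $B\ge1$, and $\Gamma$ a group of integer vectors of size zero with rounding error $\rho$. Suppose that $X\in Zg+\Gamma$ for an even integer $Z$, and that for some $R$:*

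*(i) $k_vX[\tau]/Z\ge2\rho[\tau]+\Delta+2$ for all nodes $v$ and types $\tau$;*

*(ii) $Bk_v\le R$ for all $v$, and every type has at least $R^5$ nodes.*

*Let $H_1,H_2$ be edge-disjoint graphs on these nodes with degrees at most $\Delta$ and $R$ respectively. Then some simple graph contains $H_1$, shares no edge with $H_2$, and gives each $v$ a profile in $k_vg+\Gamma$. In particular, $v$ has degree $Bk_v$.*

The last step of its proof uses edge switchings, which are standard in realizing joint degree matrices (see Czabarka et al., 2015).

### 4.2 Approximate parity

For approximate parity, greedy expansions give one short, nearly balanced profile. Every node receives a multiple of it, up to corrections of zero weight.

**Theorem 6.** *For all sufficiently small $\varepsilon$ with $\varepsilon\ge n^{-1/13}$, every input has an $\varepsilon$-fair repair with $O(n\log\log(1/\varepsilon))$ edges.*

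By Theorem 4, this order is optimal for almost all group sizes.

### 4.3 Exact parity with small degrees

Exact parity needs levels whose least common multiple is comparable to $N$ or larger. Three additional levels, called *fillers*, let us adjust degrees without disturbing weights.

**Lemma 7.** *Let $\mathcal M_S,\mathcal M_T$ be sets of levels for the two groups, and let $2\le h\le\mu$ be integers. Suppose each set has least element $\mu$, contains the fillers $\mu,\mu+1,\mu+h$, and has sum at most $h^2$. Suppose both least common multiples are divisible by an integer $L\ge N$. Then the balanced integer vectors of size zero on these types have rounding error $20\mu h$ at the fillers, and $m$ at every other level $m$.*

**Theorem 8.** *As $N\to\infty$, the least maximum degree of an exactly fair repair is $(1+o(1))\ln^2N$, uniformly over inputs.*

For coprime group sizes, $N=n$. Degrees near $\ln^2n$ thus achieve what no simple graph achieves under column-wise normalization.

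### 4.4 Exact parity with few edges

Allowing a few nodes of large degree reduces the average degree much further. The arithmetic ingredient is the following.

**Lemma 9.** *There is an absolute constant $C$ with the following property. For integers $b\ge100$ and $0\le u<b$, the fraction $u/b$ is a sum of at most $C\ln\ln b\cdot\ln\ln\ln b$ unit fractions, with repetitions allowed, whose denominators have least common multiple at most $b^C$.*

One profile can no longer serve all nodes, because its levels impose more divisibility conditions than $n$ nodes can meet. We absorb the discrepancy in a second layer of edges among the high-degree nodes.

**Theorem 10.** *For all sufficiently large $n$, every input has an exactly fair repair with $O(n\log\log n\cdot\log\log\log n)$ edges.*

Together with Theorem 4, this shows that the optimum is $n(\log\log n)^{1+o(1)}$ for almost all group sizes.

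## 5. Discussion

### 5.1 How drastic is universal fairness?

Our results make the concern of Krasanakis and Papadopoulos quantitative. For typical group sizes, as the tolerance vanishes, almost all edges of any fair repair are new. Under symmetric normalization, however, the necessary average degree grows extremely slowly. A propagation step on an exactly fair graph can cost only $(\log\log n)^{1+o(1)}$ times as much as on the input.

### 5.2 Limitations

The theorems concern two groups of comparable size and inputs of bounded degree. They count edges and do not bound the utility loss of posteriors. Their constants are large, so we do not propose the constructions as practical algorithms. Theorem 4 relies on the input edges being kept. Finally, a factor $\log\log\log n$ separates Theorems 4 and 10, and we have not closed this gap.

## 6. Conclusions and Future Work

We studied the cost of making unweighted undirected graphs fair for all priors. The degree weights of symmetric normalization reduce the cost per node from polynomial to doubly logarithmic in the inverse tolerance. They also make exact parity possible where column-wise normalization forbids it.

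Future work could determine whether $O(n\log\log n)$ edges suffice for exact parity, treat heavy-tailed inputs, and look for repairs that also preserve the original posteriors.

## Appendix A. Proofs

### Proof of Lemma 2

Write $G=F(\hat A)-f_0I$.

(a) We have $Gq=\hat Aq'$ for a non-negative $q'\neq\mathbf 0$. The inequalities $\bar r_S\ge(1-\varepsilon)\bar r_T$ and $\bar r_T\ge(1-\varepsilon)\bar r_S$ hold for every column of $\hat A$, and therefore for their non-negative combinations.

(b) Since $c^Tr=\frac{st}n(\bar r_S-\bar r_T)$, a prule of at least $1-\varepsilon$ implies $|c^Tr|\le\varepsilon\mathbf 1^Tr$. Taking $r=Ge_v$ gives $|G^Tc|\le\varepsilon G^T\mathbf 1$ entrywise. For the stated norm, $\hat A^T$ is self-adjoint with spectrum in $[-1,1]$. If $\gamma>0$ is the minimum of $\sum_{k\ge1}f_k\lambda^{k-1}$ on that interval, then

$$\gamma\|\hat A^Tc\|\le\|G^Tc\|\le\varepsilon\|G^T\mathbf 1\|\le\varepsilon F(1)\|\mathbf 1\|.\qquad\blacksquare$$

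### Proof of Theorem 3

Let $s_v$ count the protected neighbors of $v$, and let $\mathcal E$ be the edge set. Lemma 2(b) reads

$$\sum_v\frac{(s_v-\phi d_v)^2}{d_v}\le2C_F^2\varepsilon^2|\mathcal E|.\tag{1}$$

For $\varepsilon=0$, every $\phi d_v$ is an integer, so $N$ divides $d_v$. This is impossible if $N=n$.

For the second claim, exclude every $s$ for which $d\phi$ is within $\eta\sqrt\varepsilon$ of an integer for some positive integer $d\le\varepsilon^{-1/2}$. Each $d$ excludes at most $2\eta\sqrt\varepsilon\,n+d+1$ values, for a total of $2\eta n+O(1/\varepsilon)$.

Consider any other $s$. If half of the degrees exceed $\varepsilon^{-1/2}$, we are done. Otherwise, half of the terms in (1) are at least $\eta^2\varepsilon^{3/2}$, and so $|\mathcal E|\ge\eta^2n\varepsilon^{-1/2}/(4C_F^2)$. $\blacksquare$

### Proof of Theorem 4

We may assume $\varepsilon=\varepsilon'\ge1/n$. Put $k=\frac12\ln\ln(1/\varepsilon)$.

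*Exceptional sizes.* A *pattern* is a non-empty sequence of positive integers $d_1,\dots,d_i$, each marked $S$ or $T$. Its *complexity* is $\Pi=\prod_j4d_j^2$. Its *share* is the fraction of $\sum_jd_j^{-1/2}$ contributed by entries marked $S$. Summing over all patterns,

$$\sum\frac1\Pi=\sum_{i\ge1}\Big(\frac{\pi^2}{12}\Big)^i<5.$$

Exclude $s$ if $s/n$ is within $1/(k\Pi)$ of the share of a pattern with $\Pi\le\varepsilon^{-1/2}$. There are at most $5\sqrt n$ such patterns. Hence at most $5\sqrt n+10n/k=o(n)$ values are excluded.

*The obstruction.* Take an $\varepsilon$-fair repair for any other $s$. By Lemma 2(b), at least $n/2$ nodes satisfy $|(\hat Ac)[v]|\le2C_F\varepsilon$. Suppose one of them has degree at most $k$ and also a neighbor of degree at most $k$. Then

$$\Big|\sum_{u\sim v}c[u]\,d_u^{-1/2}\Big|\le2C_F\varepsilon\sqrt k.\tag{2}$$

List the degrees of its neighbors as $d_1\le d_2\le\cdots$, marked by group, and let $\Pi_i$ be the complexity of the first $i$ entries.

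Suppose $\Pi_i\le\varepsilon^{-1/2}$. Because $d_1\le k$ and $s$ is not excluded, the first $i$ terms of (2) have a sum of absolute value at least $k^{-3/2}/\Pi_i$. For small $\varepsilon$, this is more than twice the right side of (2). So there is an $(i+1)$-th neighbor, and

$$k\,d_{i+1}^{-1/2}\ge\frac{k^{-3/2}}{2\Pi_i}.$$

It follows that $\Pi_{i+1}\le\Lambda\Pi_i^5$, where $\Lambda=64k^{10}$.

Since $\Pi_1\le\Lambda$ and $\Lambda^{5^k}\le\varepsilon^{-1/2}$ for small $\varepsilon$, induction gives $\Lambda\Pi_i\le\Lambda^{5^i}$, and the existence of an $(i+1)$-th neighbor, for every $i\le k$. This contradicts $d_v\le k$.

Thus each of these $n/2$ nodes either has degree above $k$ or is adjacent in $H$ to a node of degree above $k$. At least $n/(2\Delta+2)$ nodes therefore have degree above $k$. $\blacksquare$

### Proof of Lemma 5

We have $\operatorname{sz}(X)=ZB$. Summing (i) over types shows that there are at most $R$ types, that $2\rho[\tau]+1\le R$, and that $R\ge3$.

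*Edge counts between types.* For $\gamma\in\Gamma$, divide the segment from $0$ to $\gamma$ into steps of length at most one and round the intermediate points to $\Gamma$. This writes $\gamma$ as a sum of elements of $\Gamma$ whose entries have absolute value at most $R$. Choose a basis $\gamma_1,\dots,\gamma_p$ of the span of $\Gamma$ from such elements. Then $p\le R$.

Write $Y=X-Zg=\sum_iy_i\gamma_i$. Choose even integers $C_{ij}=C_{ji}$ within $1$ of $y_iy_j/Z$, and set

$$E=Zgg^T+gY^T+Yg^T+\sum_{i,j}C_{ij}\gamma_i\gamma_j^T.$$

This is a symmetric integer matrix with even diagonal. Its entries differ from those of $XX^T/Z$ by at most $R^4$. Its row $E_\sigma$ lies in $X[\sigma]g+\Gamma$.

*Profiles.* List the nodes of type $\sigma$ as $v_1,v_2,\dots$. Round each vector

$$\frac{k_{v_1}+\dots+k_{v_i}}{X[\sigma]}\,\big(E_\sigma-X[\sigma]g\big)$$

to some $P_i\in\Gamma$, keeping $P_0=0$ and the last vector unchanged. Assign $v_i$ the profile $k_{v_i}g+P_i-P_{i-1}$. These profiles sum to $E_\sigma$.

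The profile of $v$ is entrywise within $2\rho$ of $k_vE_\sigma/X[\sigma]$. By (ii), the latter is within $1$ of $k_vX/Z$. By (i), every entry of every profile is therefore at least $\Delta+1$.

*Realization.* Subtract each node's profile in $H_1$. All remaining entries are positive, and their totals still form a symmetric matrix with even diagonal. Pairing half-edges realizes them as a multigraph with at least $R^5/2$ edges for every pair of types, equal or not. Among such multigraphs, choose one that uses the most distinct *allowed* pairs, meaning pairs of different nodes outside $H_1\cup H_2$.

Suppose an edge $uv$ is repeated or not allowed. In the union of the multigraph with $H_1$ and $H_2$, at most $4R+2$ nodes are equal or adjacent to $u$ or $v$. They meet at most $(4R+2)R<R^5/2$ edges of the multigraph. Hence some edge $u'v'$ avoids them, where $u'$ has the type of $u$ and $v'$ has the type of $v$.

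Replace $uv,u'v'$ by $uv',u'v$. Profiles are preserved. If both old edges were loops, we gain one allowed pair and lose none. Otherwise we gain two and lose at most one. Both cases contradict maximality. So the multigraph is simple and uses only allowed pairs, and adding $H_1$ finishes the proof. $\blacksquare$

### Proof of Theorem 6

Call the six types of levels $m=1,2,3$ *basic*. For $K>0$, define a vector on them by

$$\beta^K[S,m]=\frac{Ks}{3n}m^2,\qquad\beta^K[T,m]=\frac{Kt}{3n}m^2.$$

Its weight is $\frac{2K}n(s,t)$ and its size is $14K/3$.

Let $\gamma_S=\mathbf b_{S,1}-2\mathbf b_{S,2}+\mathbf b_{S,3}$, whose non-zero entries are $(1,-4,3)$, and define $\gamma_T$ likewise. Both have zero size and zero weight. The group $\Gamma_0$ they generate has rounding error $2$ on basic types and $0$ elsewhere.

*A nearly balanced profile.* Let $K_0=C_1\ln\ln(1/\varepsilon)$ for a large constant $C_1$, and round $\beta^{K_0}$ down. Each coordinate of the weight drops by less than $2$. Restore it greedily, adding one entry of level $z$ for each unit fraction $1/z$, until the deficit is below $\varepsilon$. By (G), this adds $O(\log\log(1/\varepsilon))$ entries of levels at most $2/\varepsilon$. All levels used have least common multiple $\ell=O(\varepsilon^{-4})$.

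Multiply the result by $\Delta+2$ to obtain $\beta$. Put $K=(\Delta+2)K_0$ and $B=\operatorname{sz}(\beta)$. Each coordinate of $w(\beta)$ is between $1-\varepsilon$ and $1$ times that of $w(\beta^K)$. Also,

$$\|\beta-\beta^K\|_1\le\delta K,\tag{3}$$

where the constant $\delta$ can be made arbitrarily small by increasing $C_1$. We use only types in the support of $\beta$.

*Node counts.* Let $Z$ be the multiple of $2\ell^2$ nearest to $n/K$, so that $Z=(1+o(1))n/K$. For a type $\tau$ of level $m$, the number $Z\beta[\tau]/m^2$ is an integer. By (3), these numbers sum to $s+O(\delta n)$ and $t+O(\delta n)$ on the two groups.

Adding $3\gamma_S$ to $Z\beta$ changes the three basic numbers of $S$ by $(3,-3,1)$, and so increases their sum by one. Hence there are integers $I,J=O(\delta n)$ such that, for

$$X=Z\beta+3I\gamma_S+3J\gamma_T,\tag{4}$$

the integers $X[\tau]/m^2$ sum to exactly $s$ and $t$. For small $\delta$,

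$$X[\tau]/Z\ge\alpha K/4\ \text{ on basic types},\qquad X[\tau]/Z\ge\Delta+2\ \text{ on the others}.\tag{5}$$

Assign levels within each group according to these counts, and set $k_v=m^2$ for a node of level $m$.

*The graph.* Apply Lemma 5 with $g=\beta$, $\Gamma=\Gamma_0$, $H_1=H$, $H_2$ empty, and $R=4B/\varepsilon^2$. Condition (i) follows from (5). For (ii), every type has at least $Z\varepsilon^2/4=\Omega(\varepsilon^{-11}/K)$ nodes, whereas $R^5=O(K^5\varepsilon^{-10})$.

Every node of level $m$ gets degree $Bm^2$ and a profile of weight $m^2w(\beta)$. By Lemma 2(a), the graph is $\varepsilon$-fair. Its degrees sum to $B^2Z=O(Kn)$. $\blacksquare$

### Proof of Lemma 7

Write $(s_0,t_0)=(s,t)/\gcd(s,t)$, so that $s_0+t_0=N$. Let $y$ have size zero and weight $x(s_0,t_0)$. Choose $x'\in\frac1L\mathbb Z$ within $1/L$ of $x$. The target weight $x'(s_0,t_0)$ is within $1$ of $w(y)$ in each coordinate.

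The reciprocals of the elements of $\mathcal M_S$ generate a group containing $\frac1L\mathbb Z$. So some integer vector on the $S$-types has weight $(x's_0,0)$. Add integer multiples of blocks to bring its entry at each level $m$ within $m$ of that of $y$. Its weight now misses the target by an integer of absolute value at most $|\mathcal M_S|+1$. Correct this with copies of $\pm\mathbf b_{S,\mu}$, which changes that entry by at most $2h^2$. Do the same for $T$.

The combined vector is balanced, and its size has absolute value at most $6h^2$. Write the size as $ih+j$ for integers $|i|\le6h$ and $|j|\le h$, and subtract

$$i(\mathbf b_{S,\mu+h}-\mathbf b_{S,\mu})+j(\mathbf b_{S,\mu+1}-\mathbf b_{S,\mu}).$$

This keeps the weight and makes the size zero. The total error at each filler is at most $20\mu h$. $\blacksquare$

### Proof of Theorem 8

*Lower bound.* Let an exactly fair graph have maximum degree $R$, and fix a node $v$. By Lemma 2(b),

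$$t_0\sum_{u\sim v,\ u\in S}d_u^{-1/2}=s_0\sum_{u\sim v,\ u\in T}d_u^{-1/2}.$$

Write $d_u=a_um_u^2$ with $a_u$ squarefree. Square roots of distinct squarefree integers are linearly independent over $\mathbb Q$ (Besicovitch, 1940). The equation therefore holds separately for each value $a$ of $a_u$ occurring among the neighbors.

Take one such equation and multiply it by $\ell\sqrt a$, where $\ell=\operatorname{lcm}(1,\dots,\lfloor\sqrt R\rfloor)$. We obtain $t_0P=s_0Q$ for positive integers with $P+Q\le R\ell$. Coprimality gives $N\le P+Q\le R\ell$. By the prime number theorem, $\ln(R\ell)=(1+o(1))\sqrt R$. Hence $R\ge(1-o(1))\ln^2N$.

*Upper bound.* Let $M$ be the least integer for which $L=\prod_{p\le M}p\ge N$, the product being over primes. Then $M=(1+o(1))\ln N$. Put $\mu=\lfloor M/2\rfloor$ and $h=\lceil M\sqrt{2/\ln M}\rceil$.

Let $\mathcal M$ consist of the fillers $\mu,\mu+1,\mu+h$ and, for each prime $p\le M$, its largest multiple not exceeding $M$. Then $\mathcal M\subseteq[\mu,M]$ and $|\mathcal M|\le2M/\ln M$. Lemma 7 applies with $\mathcal M_S=\mathcal M_T=\mathcal M$. Let $\Gamma$ be its group.

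Consider the distribution that puts mass $1/4$ on each filler and spreads the last quarter evenly over $\mathcal M$. Let $\bar m$ be an even integer within $1$ of its mean. Assign levels within each group according to this distribution, rounding each count by at most one.

The sum of levels in $S$ differs from $\bar ms$ by $O(n)$. Make it exactly $\bar ms$ by moving $O(n/h)$ nodes between levels $\mu$ and $\mu+h$, and at most $h$ nodes between $\mu$ and $\mu+1$. Likewise, make the sum in $T$ equal to $\bar mt$. Each filler type still has $\Omega(n)$ nodes, and each other type has $\Omega(n\ln M/M)$.

Set $k_v=m^2$ for a node of level $m$, and let $g=\mathbf b_{S,\mu+1}-\mathbf b_{S,\mu}$, which has size one and zero weight. Then $w(X)=\bar m(s,t)$, so $X$ is balanced. Since $m^2\equiv m\pmod 2$, the integer $Z=\operatorname{sz}(X)$ has the parity of $\bar mn$ and is even. Thus $X\in Zg+\Gamma$.

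The left side of Lemma 5(i) is $\Omega(M^2)$ at fillers and $\Omega(M\ln M)$ elsewhere. The rounding errors are $o(M^2)$ and at most $M$ respectively, so (i) holds. Condition (ii) holds with $R=M^2$, because $n\ge N$. With $H_1=H$ and $H_2$ empty, the lemma gives a repair with balanced profiles and degrees $m^2\le M^2$. $\blacksquare$

### Proof of Lemma 9

Symbols in this proof are local to it, and $e(x)=e^{2\pi ix}$. We use two classical inequalities.

- **Double large sieve** (Bombieri and Iwaniec, 1986). Let $\mathcal X\subset[-P_1,P_1]$ and $\mathcal Y\subset[-P_2,P_2]$ be finite, with gaps larger than $1/P_2$ and $1/P_1$ respectively. Then
$$\Big|\sum_{x\in\mathcal X,\,y\in\mathcal Y}e(xy)\Big|^2=O\big((1+P_1P_2)|\mathcal X||\mathcal Y|\big).$$
- **Erdős–Turán inequality** (1948). For every positive integer $H$, the discrepancy modulo one of $x_1,\dots,x_m$ is
$$O\Big(\frac1H+\sum_{h\le H}\frac1h\Big|\frac1m\sum_ie(hx_i)\Big|\Big).$$

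We may assume that $b$ is large. For an integer $J$, put $\omega=4^J$ and $y=\omega^{20}$. For $0\le j\le J-7$, define

$$r_j=\omega4^{-j},\qquad g_j=2^{j+4},\qquad X_j=g_j^{r_j/2},\qquad U_j=(2y)^{2r_j}.$$

Choose the least $J$ with $U_0\ge b$. Then $U_0=b^{O(1)}$ and $J=O(\log\log b)$. Also $y^{100}\le X_j\le U_j$, where the first inequality follows from $\log_2X_j\ge4^7(J-3)/2\ge4000J$.

**Step 1: well-spaced divisors.** Fix $j$ and drop it from the notation. We claim that some integer $Q_j\le(2y)^{rg}$ has a set $\mathcal A$ of at least $X^{3/4}$ divisors that lie in an interval $[T,2T]$, with $T^2\le U$, and have gaps larger than $T/X$.

Fill an $r\times g$ array with independent uniformly random primes from $(y,2y]$. There are at least $y^{0.95}$ such primes. Let $Q_j$ be the product of the array. A word in $\{1,\dots,g\}^r$ selects one entry per row, and their product divides $Q_j$.

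Hamming balls of radius $r/4$ contain at most $2^rg^{r/4}\le g^{r/2}$ words. We can therefore fix, greedily, $\lceil X^{0.8}\rceil$ words at mutual distances above $r/4$.

Let $k=\lfloor\ln X/\ln(2y)\rfloor$. Then $k\le r/4$, $k\le y^{0.05}$, and $y^k\ge X^{0.97}$. For an ordered pair of distinct fixed words, condition on the whole array except $k$ entries that only the first word uses. The product of these entries is an integer at most $X$. At most three values of it put the ratio of the two divisors within $1/X$ of one. Each value has probability at most

$$k!\,y^{-0.95k}\le y^{-0.9k}\le X^{-0.87}.$$

The expected number of such close pairs is thus $O(X^{0.73})$. Fix an array attaining this bound and delete one word from each close pair. At least $X^{0.8}/2$ divisors remain, all in $(y^r,(2y)^r]$. One of the $r$ dyadic intervals covering this range contains at least $X^{3/4}$ of them, which proves the claim.

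**Step 2: products just below integers.** Let $\xi\in[X,2X]$ and let $h$ be a positive integer. Apply the double large sieve to the sets $h\xi\mathcal A/T$ and $\mathcal A/T$. The average of $e(h\xi aa'/T^2)$ over $a,a'\in\mathcal A$ is then $O(\sqrt h\,X^{-1/4})$.

Erdős–Turán with $H=\lfloor X^{1/6}\rfloor$ gives discrepancy $O(X^{-1/6})$. Hence some $a,a'\in\mathcal A$ satisfy

$$\lceil\xi aa'/T^2\rceil-\xi aa'/T^2\le X^{-1/7}.\tag{6}$$

**Step 3: one special denominator.** Put $Q=\prod_jQ_j^2\le U_0^{32}$ and $\Theta=QU_0$. Let $2^E$ be the least power of two that is at least $\Theta^2$, and let $W=2^EQ$. We expand an arbitrary proper fraction with denominator $W$.

First apply (G), and let $P\le2^E$ be the product of the denominators used. The remainder is $u/W'$, where $W'=WP$ and $u\le2^EP/U_0$. Later steps only decrease $u$ and multiply $W'$ by integers.

While $u\ge U_{J-7}$, take the least $j$ with $u\ge U_j$, together with its $X$, $T$ and $\mathcal A$. Consecutive divisors of $2^EP$ have ratio at most two, and $1\le Xu/T^2\le2^EP$. So some divisor $\sigma$ of $2^EP$ has $\xi=\sigma T^2/u\in[X,2X]$.

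Choose $a,a'$ by (6), and set $d=\sigma aa'$ and $z=\lceil d/u\rceil\le8X$. Since $d$ divides $W'$, the identity

$$\frac u{W'}=\frac1{zW'/d}+\frac{zu-d}{zW'}$$

splits off a unit fraction. By (6), the new numerator lies in $[0,uX^{-1/7}]$.

Index $j$ is used only while $u\le U_j^{O(1)}$. It therefore accounts for $O(\ln U_j/\ln X_j)=O(J/(j+4))$ steps, and the total is $O(J\log J)$. Each $z$ is at most the fourteenth power of the guaranteed reduction factor $X^{1/7}$. The product of all the $z$ is consequently $U_0^{O(1)}$.

At the end, $u<U_{J-7}=y^{O(1)}$. Its binary expansion gives $O(J)$ further unit fractions, because $2^E$ divides $W'$. Every denominator used divides the final $W'$, which is $b^{O(1)}$.

**Step 4: denominator $b$.** For the given fraction $u/b$, write $uW=u_1b+u_2$ with $0\le u_2<b\le W$. Then

$$\frac ub=\frac{u_1}W+\frac1b\cdot\frac{u_2}W.$$

Apply Step 3 to both fractions with denominator $W$. $\blacksquare$

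### Proof of Theorem 10

Fix a small absolute constant $\theta>0$. The constants in exponents $O(\theta)$ below are absolute. We reuse $\beta^K$, $\gamma_S$, $\gamma_T$ and $\Gamma_0$ from the proof of Theorem 6.

Choose $\nu=\lceil1/\theta\rceil$ distinct primes $p_i\in[n^\theta,2n^\theta]$ that do not divide $st$. Their product $L$ is at least $n$. With $C$ from Lemma 9, let $\mu$ be the least power of two above $(2n^\theta)^{100C}$, and let $h=\lceil\mu^{0.6}\rceil$.

Put $K_0=C_1\ln\ln n\cdot\ln\ln\ln n$ for a large constant $C_1$. Among $\nu+1$ consecutive integers, one is coprime to $L$. So we can choose $x_0$ with reduced denominator $L$ and $|x_0-2K_0/n|\le(\nu+1)/n$.

**Step 1: a balanced profile.** Partial fractions give

$$x_0s-\sum_i\frac{u_i}{\mu p_i}\in\frac1\mu\mathbb Z$$

for integers $0<u_i<p_i$. We build a non-negative integer vector of weight $(x_0s,0)$ from three parts.

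1. Expand each $u_i/p_i$ by Lemma 9, and take an entry of level $\mu z$ for each term $1/z$. Add one entry at each filler $\mu,\mu+1,\mu+h$. Let $\mathcal M_S$ be the set of levels in this part.
2. Take the $S$-part of $\beta^{K_0}$, round it down, and remove $\nu+2$ entries of level one.
3. The missing weight now lies in $[0,2\nu+5]$ and has denominator dividing $6\mu(\mu+1)(\mu+h)$. Supply its integer part at level one, and its fractional part by Lemma 9.

Do the same for $T$. Call the types arising in part 1 *flexible* and all other types *rigid*.

Flexible levels lie in $[\mu,\mu^{1.01}]$, and there are $O(K_0)$ of them. Each $p_i$ divides a level in $\mathcal M_S$ and a level in $\mathcal M_T$. So Lemma 7 applies to the flexible types, and we let $\Gamma$ be its group. The rigid levels have least common multiple $\ell=n^{O(\theta)}$.

Multiply the combined vector by $2(\Delta+2)$ to obtain $\beta$, and put $K=2(\Delta+2)K_0$. The size $B=\operatorname{sz}(\beta)$ is even. For large $C_1$, inequality (3) holds with $\delta$ as small as required. Moreover, $w(\beta)=x(s,t)$ with $x=(1+o(1))2K/n$.

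**Step 2: node counts.** Define a real vector $Y$ on the flexible types by

$$Y[S,m]=\frac{sm}{\mu^{1.1}|\mathcal M_S|},\qquad Y[T,m]=\frac{tm}{\mu^{1.1}|\mathcal M_T|}.$$

Its weight is $\mu^{-1.1}(s,t)$, and its entries lie between $n\mu^{-0.11}$ and $n\mu^{-0.09}$.

Let $Z$ be the multiple of $2\ell^2$ nearest to $(2-\mu^{-1.1})/x$. Then $Z=(1+o(1))n/K$. For a type $\tau$ of level $m$, start with the count

$$n_\tau=\big\lceil(Z\beta[\tau]+Y[\tau])/m^2\big\rceil.$$

No rounding occurs on rigid types.

The vector with entries $n_\tau m^2$ has an integer weight, namely the sums of levels in the two groups. This weight differs from $(2s,2t)$ by at most $n^{O(\theta)}$. Make it exactly $(2s,2t)$ by moving at most $n^{O(\theta)}$ nodes between levels $\mu$ and $\mu+1$ in each group. Then

$$Y'[\tau]=n_\tau m^2-Z\beta[\tau]$$

defines a balanced integer vector supported on flexible types. For small $\theta$, it satisfies $Y'[\tau]=(1+o(1))Y[\tau]$.

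By (3), the counts sum to $s+O(\delta n)$ and $t+O(\delta n)$. Correct them on the basic types as in the proof of Theorem 6. This gives a vector $X$ of the form (4) that satisfies (5). The final counts sum to $s$ and $t$ and obey

$$n_\tau m^2=X[\tau]+Y'[\tau].$$

Assign levels accordingly. All target degrees $Bm^2$ are at most some $R=n^{O(\theta)}$, and all counts are at least $n^{1-O(\theta)}$. For small $\theta$, condition (ii) of Lemma 5 therefore holds in both applications below.

**Step 3: the first layer.** Set $k_v=m^2$ on rigid nodes. On each flexible type, split $X[\tau]$ as evenly as possible into integers $k_v$. For these types, $n_\tau=O(n/\mu^2)$ and $X[\tau]\ge Z$. Hence $k_v\ge1$, and

$$m^2-k_v\ge Y'[\tau]/n_\tau-1=\Omega(\mu^{1.89}).\tag{7}$$

By (5), Lemma 5 applies with $g=\beta$, the group $\Gamma_0$, $H_1=H$, and $H_2$ empty. It gives a graph $G_1\supseteq H$ with balanced profiles and degrees $Bk_v$.

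**Step 4: the second layer.** Apply Lemma 5 to the flexible nodes with the group $\Gamma$, the size-one vector $g=\mathbf b_{S,\mu+1}-\mathbf b_{S,\mu}$, and the integers $k'_v=B(m^2-k_v)$. Take $H_1$ empty, and let $H_2$ be the subgraph of $G_1$ on these nodes.

The totals of $k'_v$ form the balanced vector $BY'$. Its size $Z'$ is even, and $BY'\in Z'g+\Gamma$. Each entry of $BY'/Z'$ is at least $\mu^{-0.03}$. By (7), the left side of (i) is $\Omega(\mu^{1.86})$, whereas all rounding errors are $O(\mu^{1.6})$. The lemma gives a graph $G_2$, edge-disjoint from $G_1$, with balanced profiles and degrees $k'_v$.

In $G_1\cup G_2$, every node of level $m$ has degree $Bm^2$ and a balanced profile. By Lemma 2(a), this repair is exactly fair. Its degrees sum to

$$B\big(ZB+\operatorname{sz}(Y')\big)=O(Kn).\qquad\blacksquare$$
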